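# Constraint preconditioners with a zero (2,2) block when the regularization is not small: a sharp worst-case GMRES count

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider saddle-point systems with leading block $A$ and (2,2) block $-C$, where $C$ is diagonal, positive semidefinite and of rank $p$. Dollar, Gould, Schilders and Wathen showed that a constraint preconditioner with a zero (2,2) block is effective when $C$ is small. We ask how effective it can be for arbitrary $C$ if we may choose which constraints it enforces.

Suppose that the leading block $G$ of the preconditioner satisfies $0\prec G\preceq A\preceq\kappa G$, and that the unregularized constraints are independent. We construct, in polynomial time, a set of constraints for which GMRES reduces a weighted residual norm by a factor $\varepsilon\le\frac12$ in
$$O\big(\sqrt{p\ell}+(\kappa p\ell^2)^{1/3}+\sqrt\kappa\,\ell\big),\qquad \ell=\log(1/\varepsilon),$$
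steps of exact arithmetic. The bound does not depend on the entries of the constraint matrix or of $C$. For $\kappa\ge2$ and $\varepsilon$ below an absolute constant, no choice of constraints improves its order in the worst case.

**Keywords** Preconditioning · Saddle-point systems · GMRES · Restricted invertibility

## 1 Introduction

Interior point methods generate sequences of linear systems with coefficient matrices
$$\mathcal A_C=\begin{bmatrix}A&B^T\\B&-C\end{bmatrix},\tag{1.1}$$
where $A\in\mathbb R^{n\times n}$ is symmetric, $B\in\mathbb R^{m\times n}$ and $C$ is diagonal. Replacing $A$ by a simpler matrix $G$ gives a constraint preconditioner $\mathcal P_C$ [7, 12]. Dollar, Gould, Schilders and Wathen [8] proposed to replace $C$ by zero as well, as in [13], so that one factorization serves many systems. They bounded the Krylov dimension by $n-m+2p+2$, where $p=\operatorname{rank}C$, and proved clustering of eigenvalues as $C\to0$. They left open when one should switch to this preconditioner.

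In their motivating example [8, Example 1.1], the constraints have first been divided into two groups by size, and only one group enters the preconditioner. We treat this division as something to be optimized. Let $E$ index the zero diagonal entries of $C$, and split the other indices into a set $J$ that is kept and a set $\bar J$ that is dropped. Define
$$\mathcal P_J=\begin{bmatrix}G&B_{J\cup E}^T&B_{\bar J}^T\\ B_{J\cup E}&0&0\\0&0&-C_{\bar J}\end{bmatrix}.\tag{1.2}$$
Only the leading 2 by 2 block has to be factorized, and it involves neither $A$ nor $C$. The preconditioner of [8] is the case $\bar J=\emptyset$. Our question is this: *if $C$ is not small, how many iterations does the best $J$ need?*

For $0\prec G\preceq A\preceq\kappa G$, the worst-case answer is of order
$$\mathcal K(p,\kappa,\varepsilon)=\sqrt{p\ell}+(\kappa p\ell^2)^{1/3}+\sqrt\kappa\,\ell,\qquad \ell=\log(1/\varepsilon).\tag{1.3}$$
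The residual is measured in the norm (2.1) below. Theorem 3.4 gives the upper bound. Theorem 3.6 gives the lower bound, for small $\varepsilon$, whenever $\kappa\ge2$ or $\sqrt\kappa\,\ell\le p$.

The last term of (1.3) is the usual price of approximating $A$, and the first is the price of omitting $C$. The middle term comes from their interaction, and it dominates when $\sqrt{p/\ell}\le\kappa\le(p/\ell)^2$. For example, if $\kappa=p$ and $\varepsilon$ is fixed and small, each approximation alone costs order $p^{1/2}$ steps, while the two together cost order $p^{2/3}$.

### 1.1 Related work

Preconditioners built from an estimated active set are studied in [10], and low-rank updates of constraint preconditioners in [2]. For linear programming, bases of large weight or volume give condition number bounds that are independent of the barrier parameter [14, 19].

The closest general result we know is that of Poloni and Strabić [17]: a quasidefinite matrix has a principal pivot transform with entries bounded by one. For $A=G$ this bounds the Frobenius norm of the matrix $T$ of Theorem 2.1 by $p$. Counting outlying eigenvalues in the manner of Spielman and Woo [21] then gives order $p^{2/3}$ steps of a symmetric iteration. We know of no earlier bound of the form (1.3), and of no lower bound covering every $J$.

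Our choice of $J$ combines volume sampling [6] with the barrier method for restricted invertibility [18, 20]. Our GMRES estimate starts from the determinantal argument of Moret [15] and Blechta [4]. Unlike a bound from the field of values [1], it permits arbitrarily large outliers. The lower bound uses a bidiagonal random matrix model [9]; such models were used to find exact residual distributions in [16].

## 2 Preconditioning $\mathcal A_C$ by $\mathcal P_J$

We make three assumptions.

**A1** $G$ is symmetric positive definite and $G\preceq A\preceq\kappa G$.

**A2** $C=\operatorname{diag}(c_1,\dots,c_p,0,\dots,0)$, with $p\ge1$ and $c_i>0$.

**A3** The rows $B_E$, where $E=\{p+1,\dots,m\}$, are linearly independent.

We use unrestarted GMRES with right preconditioning, in exact arithmetic. Residuals lie in $\mathcal R=\operatorname{range}(A-G)\times\operatorname{range}(C)$, and GMRES minimizes the norm
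$$\|r\|_*^2=r_1^T(A-G)^+r_1+r_2^TC^+r_2 .\tag{2.1}$$
This norm does not depend on $J$. It controls the error, since $\mathcal A_C(x,y)=r\in\mathcal R$ gives $x^TAx+y^TCy=x^Tr_1-y^Tr_2$, and hence $x^TAx+y^TCy\le\|r\|_*^2$.

For any right-hand side $b$, the initial guess $\mathcal P_J^{-1}b$ has its residual in $\mathcal R$. With this guess, the first block of each Krylov vector is $(A-G)x$ for a known $x$, so (2.1) requires no solves with $A-G$.

Write $A-G=\Theta\Theta^T$, with $\Theta$ of full column rank. Let $\Pi=Z(Z^TGZ)^{-1}Z^T$, where the columns of $Z$ are a basis of $\ker B_E$. Let $\widehat B$ have rows $c_i^{-1/2}B_i$, $i\le p$, and put
$$F_0=\Pi^{1/2}\Theta,\qquad F=\Pi^{1/2}\widehat B^T,\qquad S=F^TF .$$
Since $\Pi\preceq G^{-1}$, we have $\|F_0\|^2\le\kappa-1$. We write $F_J$ for the columns of $F$ indexed by $J$.

**Theorem 2.1** *Assume **A1**–**A3**, and let $S_{JJ}$ be nonsingular. Then $\mathcal P_J$ is nonsingular and $\mathcal R$ is invariant under $\mathcal A_C\mathcal P_J^{-1}$. In a basis that is orthonormal for (2.1), the restriction to $\mathcal R$ is $I+T$, where*
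$$T=\begin{bmatrix}H_1&Y\\-Y^T&H_2\end{bmatrix},\quad H_1=F_1^T(I-F_JS_{JJ}^{-1}F_J^T)F_1,\quad H_2=S_{JJ}^{-1},\quad Y=F_1^TF_JS_{JJ}^{-1},$$
*and $F_1=[F_0\ \ F_{\bar J}]$.*

*Proof* The map $\mathcal W(f,g)=(\Theta f,C^{1/2}g)$, with $g\in\mathbb R^p$ padded by zeros, is an isometry onto $\mathcal R$. Suppose that $\mathcal P_J(x,y)=\mathcal W(f,g)$, and set $\eta_i=-c_i^{1/2}y_i$ for $i\le p$. Then
$$\eta_{\bar J}=g_{\bar J},\qquad x=\Pi(\Theta f+\widehat B^T\eta),\qquad \widehat B_Jx=g_J .$$
With $u=(f,g_{\bar J})$, these equations give $\eta_J=S_{JJ}^{-1}(g_J-F_J^TF_1u)$. They determine $x$ and $\eta$, and **A3** then determines $y_E$. Taking $(f,g)=0$ shows that $\mathcal P_J$ is nonsingular.

Finally, $(\mathcal A_C-\mathcal P_J)(x,y)$ has $\mathcal W$-coordinates $(\Theta^Tx,\widehat B_{\bar J}x,\eta_J)$. Substitution shows that this vector is $T(u,g_J)$. □

**Example 2.2** (Two similar constraints) Let $A=G=C=I_2$ and $B=S^{1/2}$, where
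$$S=\frac12\begin{bmatrix}t+t^{-1}&t-t^{-1}\\t-t^{-1}&t+t^{-1}\end{bmatrix},\qquad t\gg1 .$$
If both constraints are kept, or neither, then $T$ has eigenvalues $t$ and $t^{-1}$. If exactly one is kept, then $T$ is orthogonal. No rule based on the size of individual constraints can make this choice.

### 2.1 Choice of the constraints

Let $S^{(J)}=S_{\bar J\bar J}-S_{\bar JJ}S_{JJ}^{-1}S_{J\bar J}$. Its nonzero eigenvalues are those of the compression of $FF^T$ to $\ker F_J^T$. Empty sets are allowed, and empty determinants equal one.

**Theorem 2.3** *Let $S\in\mathbb R^{p\times p}$ be symmetric positive semidefinite, let $K=S(I+S)^{-1}$, and let $R\ge1$. In $O(p^4)$ operations one can find $J$ such that*

1. *$K_{JJ}\succeq R^{-2}I$, and hence $S_{JJ}\succ0$;*
2. *$S^{(J)}$ has at most $6p/R+1$ eigenvalues greater than one.*

*Proof* Put $\beta=R^{-2}$. We select a preliminary set and then delete some of its members.

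*Selection.* Let $D_J$ be diagonal, with entries $\beta$ on $J$ and $1$ on $\bar J$. Define the nonnegative numbers
$$v(J)=R^{|J|}\det(S+D_J),\qquad w(J)=R^{|J|}\det S_{JJ}.$$
The number $v(J)$ is a determinant whose $i$th row is $RS_i+e_i^T/R$ if $i\in J$, and $S_i+e_i^T$ otherwise. For $w(J)$ the corresponding rows are $RS_i$ and $e_i^T$. By linearity in each row,
$$\sum_Jw(J)=\det(I+RS),\qquad \sum_Jv(J)=(1+1/R)^p\det(I+RS).$$
The sums remain single determinants when the membership of some indices is fixed. We may therefore fix the indices one at a time, keeping the sum of $w$ positive and never increasing the ratio of the two sums. This gives a set $J$ with $w(J)>0$ and $v(J)/w(J)\le e^{p/R}$.

Let $Q=S_{JJ}-S_{J\bar J}(I+S_{\bar J\bar J})^{-1}S_{\bar JJ}$. Block elimination gives
$$\det(S+D_J)=\det(I+S_{\bar J\bar J})\det(Q+\beta I),$$
$$\det(I+S_{\bar J\bar J})\det Q=\det S_{JJ}\det(I+S^{(J)}).$$
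Thus $Q\succ0$ and
$$\det(I+S^{(J)})\,\det(I+\beta Q^{-1})\le e^{p/R}.\tag{2.2}$$
It follows that at most $p/(R\log2)$ eigenvalues of $S^{(J)}$ exceed one. Moreover $K_{JJ}=Q(I+Q)^{-1}$. Using $x/(1+x)\le\log(1+x)$ in (2.2), we obtain
$$\beta\operatorname{tr}(K_{JJ}+\beta I)^{-1}\le\beta\operatorname{tr}(Q+\beta I)^{-1}+\beta p\le 2p/R.\tag{2.3}$$

*Deletion.* Let $P$ be symmetric of order at least two, and put $\phi(b)=\operatorname{tr}(P-bI)^{-1}$ for $b<\lambda_{\min}(P)$. Then $b'=b+1/\phi(b)$ also lies below $\lambda_{\min}(P)$. Set $X=(P-b'I)^{-1}$.

Deleting row and column $i$ of $P$ lowers $\phi(b')$ by $(X^2)_{ii}/X_{ii}$. For some $i$ this is at least $\operatorname{tr}X^2/\operatorname{tr}X$. The function $1/\phi$ is concave, being a multiple of a harmonic mean of positive affine functions. Its tangent at $b'$ gives
$$\frac1{\phi(b)}\le\frac1{\operatorname{tr}X}+\frac{\operatorname{tr}X^2}{\phi(b)(\operatorname{tr}X)^2},\qquad\text{that is,}\qquad \operatorname{tr}X-\frac{\operatorname{tr}X^2}{\operatorname{tr}X}\le\phi(b).$$
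So one deletion moves the barrier from $b$ to $b'$ without increasing the potential.

Start from $P=K_{JJ}$ and $b=-\beta$, where $\phi\le2pR$ by (2.3). After $d=\lceil4p/R\rceil$ deletions the barrier is at least $\beta$. If $|J|\le d$, delete every index instead. This proves the first statement, since $K\preceq S$.

Each deletion enlarges $\ker F_J^T$ by one dimension. By interlacing, it adds at most one eigenvalue greater than one to $S^{(J)}$. The total is at most $p/(R\log2)+d\le6p/R+1$. Each of the $O(p)$ steps costs $O(p^3)$ operations. □

## 3 Convergence

The matrix $T$ is not normal, and its norm may be arbitrarily large. We first prove two general results for real matrices with $T+T^T\succeq0$.

**Definition 3.1** For a unit vector $r_0$ and $\zeta>0$, let
$$\rho_k(\zeta)=\min\{\|P(T)r_0\|:\ \deg P\le k,\ P(-\zeta)=1\}.$$
This is the $k$th GMRES residual norm for $\zeta I+T$.

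If the Krylov space has dimension at most $k$, then $\rho_k=0$. Otherwise let $M$ be the Arnoldi Hessenberg matrix of order $k+1$, let $h$ be the product of its subdiagonal entries, and write $e=e_{k+1}$. The row $e^T(\zeta I+M)^{-1}$ is orthogonal to the first $k$ columns of $\zeta I+M$. Hence
$$\rho_k(\zeta)=\frac{|e^T(\zeta I+M)^{-1}e_1|}{\|e^T(\zeta I+M)^{-1}\|},\qquad |e^T\operatorname{adj}(zI+M)e_1|=h\quad(z\in\mathbb C).\tag{3.1}$$
We put $\omega=\|e^T(I+M)^{-1}\|$.

**Lemma 3.2** *If $T+T^T\succeq0$ and $\zeta\ge1$, then $\rho_k(1)\le4\rho_k(\zeta)^{1/(2\zeta)}$.*

*Proof* For $\operatorname{Re}z\ge\frac12$ we have $\|(zI+M)^{-1}\|\le2$, and therefore
$$\|e^T(zI+M)^{-1}\|\le\omega\,\|I+(1-z)(zI+M)^{-1}\|\le4|z|\,\omega .$$
By (3.1), the function $f(z)=e^T(zI+M)^{-1}e_1/(4z\omega)$ is analytic, zero-free and bounded by one in this half-plane. Also $|f(1)|=\rho_k(1)/4$ and $|f(\zeta)|\le\rho_k(\zeta)$. Harnack's inequality gives $-\log|f(\zeta)|\le-(2\zeta-1)\log|f(1)|$, and the result follows. □

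**Theorem 3.3** *Let $T=H+N$, where $H$ is symmetric positive semidefinite and $N$ is skew-symmetric. Let $R\ge1$ and $\Lambda\ge9R$. Suppose that $H$ has at most $j$ eigenvalues greater than $\Lambda$, and that*
$$|v^*Nv|\le R\,v^*(I+H/\Lambda)v\quad\text{for all complex }v.\tag{3.2}$$
*Then*
$$\rho_k(1)\le5\exp\Big(-\frac{k-2j}{42\sqrt{R\Lambda}}\Big).$$

*Proof* We first show that if (3.2) holds with $R=1/9$, and $\Lambda\ge1$, then
$$\rho_k(1)\le22\exp\Big(-\frac{k-2j}{7\sqrt\Lambda}\Big).\tag{3.3}$$
The hypotheses pass to compressions, so we may write $M=H+N$. Let $\lambda_1,\dots,\lambda_{k+1}$ be the eigenvalues of $H$.

For any $\xi\ge0$, (3.1) gives $h\le\omega\|(I+M)\operatorname{adj}(M-\xi I)\|$. Since $N$ is skew-symmetric, $\det(I+M)\ge\det(I+H)$. Therefore
$$\rho_k(1)=\frac{h}{\omega\det(I+M)}\le\frac{|\det(M-\xi I)|+(1+\xi)\|\operatorname{adj}(M-\xi I)\|}{\det(I+H)}.\tag{3.4}$$

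Put $D=I+H/\Lambda$ and $X=D^{-1/2}(M-\xi I)D^{-1/2}$. The symmetric part of $X$ is $X_s=D^{-1}(H-\xi I)$, and its skew part $X_a$ has norm at most $1/9$. We have $\frac12(X^TX+XX^T)=X_s^2+X_a^TX_a$. As in the classical inequalities for the Cartesian decomposition [3], concavity of $\log\det$ gives
$$\det\big(X^TX+\tfrac1{81}I\big)\le\det\big(X_s^2+\tfrac2{81}I\big).$$
The square root of the left side bounds both $|\det X|$ and $\frac19\|\operatorname{adj}X\|$. Since $D\succeq I$, (3.4) yields
$$\rho_k(1)\le(10+9\xi)\prod_{l=1}^{k+1}\frac{\big|\lambda_l-\xi+\mathrm i\frac{\sqrt2}9(1+\lambda_l/\Lambda)\big|}{1+\lambda_l}.\tag{3.5}$$

We average the logarithm of (3.5) over $\xi=\min\{t^2,\Lambda\}$, where $t$ has the Cauchy distribution of scale $\frac12$. Poisson's formula gives
$$\mathbb E\log|w-t^2|=\log\big(|w|+\operatorname{Im}\sqrt w+\tfrac14\big),\qquad \operatorname{Im}\sqrt w\ge0 .$$
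In particular $\mathbb E\log(10+9\xi)\le2\log(\sqrt{10}+\frac32)<\log22$.

*Case $\lambda_l\le\Lambda$.* The numerator in (3.5) is at most $|w-\xi|$, where $w=\lambda_l+\mathrm i/3$. We have
$$\mathbb E\log|w-t^2|\le\log\big(\lambda_l+\tfrac13+\tfrac1{\sqrt6}+\tfrac14\big)\le\log(1+\lambda_l).$$
Replacing $t^2$ by $\xi$ never increases $|w-t^2|$. When $t^2\ge4\Lambda$, it lowers the logarithm by at least $\log(9/\sqrt{10})>1$. This event has probability $\frac2\pi\arctan\frac1{4\sqrt\Lambda}\ge\frac1{7\sqrt\Lambda}$. So the $l$th factor has mean logarithm at most $-1/(7\sqrt\Lambda)$.

*Case $\lambda_l>\Lambda$.* Here $0\le\lambda_l-\xi\le\lambda_l$, and the imaginary part is at most $\lambda_l/(3\Lambda)$. The logarithm of the factor is at most $1/(18\Lambda^2)\le1/(7\sqrt\Lambda)$.

Summing the two cases proves (3.3). In the general case, apply (3.3) to $T/(9R)$, with $\Lambda/(9R)$ in place of $\Lambda$. This gives
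$$\rho_k(9R)\le22\exp\Big(-\tfrac37(k-2j)\sqrt{R/\Lambda}\Big).$$
Lemma 3.2 completes the proof, since $4\cdot22^{1/18}<5$. □

**Theorem 3.4** *Assume **A1**–**A3**, and let $R\ge1$. There is a set $J$, depending only on $G,B,C,\kappa,R$ and computable from $S$ in $O(p^4)$ operations, with the following properties.*

1. *The matrix $\mathcal P_J$ is nonsingular. For $0<\varepsilon<1$ and every $r_0\in\mathcal R$, GMRES achieves $\|r_k\|_*\le\varepsilon\|r_0\|_*$ whenever*
$$k\ge\frac{12p}R+2+103\sqrt{R(\kappa+14R)}\,\log\frac5\varepsilon .\tag{3.6}$$
2. *The same holds, with the same $J$ and the same factorization, if the $c_i$ are replaced by positive numbers $c_i'$ with $c_i'\le c_i$ on $J$ and $c_i'\ge c_i$ on $\bar J$. The block $C_{\bar J}$ and the norm are then formed from the new values.*

*For $\varepsilon\le\frac12$ and a suitable $R$, the right side of (3.6) is $O(\mathcal K(p,\kappa,\varepsilon))$, with an absolute constant.*

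*Proof* Put $\Lambda_0=\kappa+14R$, and apply Theorem 2.3 to $\Lambda_0^{-1}S$. Then
$$F_J^T(I+FF^T/\Lambda_0)^{-1}F_J\succeq\Lambda_0R^{-2}I,\tag{3.7}$$
and at most $j\le6p/R+1$ eigenvalues of $S^{(J)}$ exceed $\Lambda_0$.

Consider the matrix
$$\begin{bmatrix}F_1^TF_1+\Lambda_0I&F_1^TF_J\\F_J^TF_1&S_{JJ}\end{bmatrix}.$$
Computing the (2,2) block of its inverse in two ways gives
$$H_2+Y^T(\Lambda_0I+H_1)^{-1}Y=\big[F_J^T(I+F_1F_1^T/\Lambda_0)^{-1}F_J\big]^{-1}\preceq\frac{2R^2}{\Lambda_0}I .\tag{3.8}$$
The inequality follows from (3.7) and $F_1F_1^T\preceq\Lambda_0I+FF^T$.

Let $H=\operatorname{diag}(H_1,H_2)$, $N=T-H$ and $\Lambda=2\Lambda_0$. By (3.8), for $v=(v_1,v_2)$,
$$|v^*Nv|\le2\sqrt2R\,\|(I+H_1/\Lambda_0)^{1/2}v_1\|\,\|v_2\|\le3R\,v^*(I+H/\Lambda)v .$$
Equation (3.8) also gives $\|H_2\|\le\Lambda$. The nonzero eigenvalues of $H_1$ are those of the compression of $F_0F_0^T+FF^T$ to $\ker F_J^T$. Since $\|F_0\|^2\le\Lambda_0$, at most $j$ of them exceed $\Lambda$. As $\Lambda\ge27R$, Theorem 3.3 applies with $3R$ in place of $R$, and gives (3.6).

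Changing $C$ as in the second statement replaces $T$ by $DTD$, where $D$ is diagonal and $0\prec D\preceq I$. This preserves both hypotheses of Theorem 3.3.

Finally, take
$$R=\max\Big\{1,\ \min\big\{(p/\ell)^{1/2},\ (p^2/(\kappa\ell^2))^{1/3}\big\}\Big\}.$$
Each of $p/R$, $R\ell$ and $\sqrt{\kappa R}\,\ell$ is then at most $\mathcal K$. □

**Remark 3.5** If $S\succeq(\kappa+28)I$, then $\bar J=\emptyset$ satisfies (3.7) with $R=2$, and we may take $j=0$. The preconditioner of [8] then needs only $O(\sqrt\kappa\,\ell)$ steps. This is a sufficient condition for switching to it, and the second statement of Theorem 3.4 shows that it persists as $C$ decreases.

### 3.1 No choice of constraints does better

**Theorem 3.6** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $p\ge1$, $\kappa\ge1$ and $0<\varepsilon\le\varepsilon_0$, and suppose that $\kappa\ge2$ or $\sqrt\kappa\,\ell\le p$. Then there are data satisfying **A1**–**A3**, with $G=I$, $C=I$, $m=p\le n$ and $B$ of full rank, such that for every $J$ some $r_0\in\mathcal R$ requires more than $c\,\mathcal K(p,\kappa,\varepsilon)$ GMRES steps.*

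The examples have the form
$$A=\operatorname{diag}(I_p,\ I+\Delta),\qquad B=[S^{1/2}\ \ 0],\tag{3.9}$$
where $S\succ0$ and $\Delta$ is diagonal with entries in $(0,\kappa-1]$. The block $\Delta$ is absent if $\kappa=1$.

By Theorem 2.1, $T=\Delta\oplus T_J$ up to a permutation. Here $T_J$ maps $(\xi_J,\eta_{\bar J})$ to $(\eta_J,\xi_{\bar J})$ whenever $\xi=S\eta$. Let $\Sigma$ be diagonal, with entries $1$ on $J$ and $-1$ on $\bar J$. Writing both vectors in terms of $\xi+\eta$ gives
$$T_J=(I-\Sigma U)(I+\Sigma U)^{-1},\qquad U=(S-I)(S+I)^{-1}.\tag{3.10}$$

We shall take $U$ close to a random reflection. Let $p=2q$, let $V$ be the range of a $p\times q$ standard Gaussian matrix $\Gamma$, and let $U_0$ equal $I$ on $V$ and $-I$ on $V^\perp$.

Suppose that $|J|=q+j$ with $j\ge0$. Almost surely, the projection $V_J$ of $V$ on $\mathbb R^J$ has dimension $q$, and $V=\{(u,Xu):u\in V_J\}$ for a linear map $X$. On the $j$-dimensional space $Z_J=\mathbb R^J\ominus V_J\subset V^\perp$ we have $\Sigma U_0=-I$. For $w=(u,Xu)+(-X^Tv,v)$ we find
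$$\tfrac12(I+\Sigma U_0)w=(u,v),\qquad\tfrac12(I-\Sigma U_0)w=(-X^Tv,Xu).$$
Hence, on $Z_J^\perp$, the transform (3.10) of $U_0$ is the skew-symmetric matrix
$$T_J^0=\begin{bmatrix}0&-X^T\\X&0\end{bmatrix}.$$
If $|J|=q-j$, we make the same definitions with $(V^\perp,\bar J)$ in place of $(V,J)$. This leaves $\Sigma U_0$ unchanged.

**Lemma 3.7** *Let $p$ be a multiple of $8$, let $\sqrt p\le k\le p/136$, and put $C_1=1100$. There is a subspace $V$ such that, for every $J$ with $j=\big||J|-q\big|<k$,*

1. *every real polynomial $P$ of degree at most $16k$ satisfies $\max_{\operatorname{spec}T_J^0}|P|\ge e^{-C_1k^2/p}|P(-1)|$;*
2. *at most $12k$ eigenvalues of $T_J^0$ have modulus greater than $8p/k$.*

*Proof* Fix $J$, with $|J|=q+j$ by symmetry. In an orthonormal basis of $V_J$ we have $X=\Gamma_{\bar J}(\Gamma_J^T\Gamma_J)^{-1/2}$. Integrating over the Wishart matrix $\Gamma_J^T\Gamma_J$ shows that this $(q-j)\times q$ matrix has density proportional to $\det(I+X^TX)^{-p/2}$.

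Run the Arnoldi process for $T_J^0$ from the first basis vector of $V_J$. This is Golub–Kahan bidiagonalization of $X$. It produces a skew tridiagonal matrix $M$ with subdiagonal $h_1,h_2,\dots$. Put
$$\alpha_{2l+1}=q-j-l,\qquad\alpha_{2l}=q-l,$$
and let $i$ run over the indices preceding the first zero $\alpha_i$. For a standard Gaussian $X$, the $h_i^2$ are independent $\chi^2_{\alpha_i}$ variables, and almost surely $M$ has all the nonzero eigenvalues of $T_J^0$ [9]. Since $\operatorname{tr}X^TX=\sum h_i^2$, a change of measure shows that, for our $X$, the $h_i^2$ have joint density proportional to
$$\det(I+M)^{-p/2}\prod_i(h_i^2)^{\alpha_i/2-1}.$$

The leading minors of $I+M$ satisfy $d_i=d_{i-1}+h_i^2d_{i-2}$, with $d_0=d_{-1}=1$. Put $y_i=d_i/d_{i-1}-1$, so that $y_0=0$ and
$$h_i^2=y_i(1+y_{i-1}),\qquad\det(I+M)=\prod_i(1+y_i).$$
The Jacobian of this substitution is $\prod_i(1+y_{i-1})$. The $y_i$ therefore have density proportional to $\prod_iy_i^{\alpha_i/2-1}(1+y_i)^{(\alpha_{i+1}-p)/2}$. As $\alpha_i+\alpha_{i+1}=p-j-i$, the variables
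$$\beta_i=\frac{y_i}{1+y_i}\sim\operatorname{Beta}\Big(\frac{\alpha_i}2,\frac{i+j}2\Big)$$
are independent. Moreover, (3.1) gives
$$\rho_s(1)^{-2}=\sum_{i=0}^s\frac{d_{i-1}^2}{h_1^2\cdots h_i^2}=1+\sum_{i=1}^s\frac1{y_i}\prod_{l<i}\Big(1+\frac1{y_l}\Big)=\prod_{i=1}^s\beta_i^{-1}.$$

For $i\le16k$ we have $\alpha_i\ge q-17k\ge3p/8$. With $\theta=p/8$,
$$\mathbb E\beta_i^{-\theta}=\prod_{l=1}^\theta\Big(1+\frac{i+j}{\alpha_i-2l}\Big)\le e^{i+j}.$$
Thus $\mathbb E\rho_{16k}(1)^{-2\theta}\le e^{272k^2}$. By Markov's inequality, $\rho_{16k}(1)\ge e^{-C_1k^2/p}$ except with probability at most $e^{-k^2}\le e^{-p}$. Since $T_J^0$ is normal, this implies the first statement.

For $i\ge4k$,
$$\mathbb E(1+y_i)^k=\prod_{l=1}^k\frac{\alpha_i+i+j-2l}{i+j-2l}\le\Big(\frac p{2k}\Big)^k .$$
So $1+y_i>4p/k$ has probability at most $8^{-k}$. By independence, the probability that this occurs for $k$ or more such indices is at most $2^p8^{-k^2}\le4^{-p}$. Outside that event, all but $6k$ of the $h_i$ are at most $4p/k$. Then $M$ is a matrix of norm at most $8p/k$ plus a matrix of rank at most $12k$, which proves the second statement.

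The probability that some $J$ fails is at most $2^p(e^{-p}+4^{-p})<1$. □

*Proof of Theorem 3.6* We use two standard facts.

- For a real normal matrix, the worst relative GMRES residual over real initial vectors equals the min-max value of the residual polynomials on the spectrum [5, 11].
- By the Bernstein–Walsh inequality, a polynomial of degree at most $k$ satisfies
$$|P(z)|\le e^{2k\sqrt{|z|/\delta}}\max_{[0,\delta]}|P|.\tag{3.11}$$

Put $\delta=\kappa-1$ and $k=\lfloor c\mathcal K\rfloor$. If $\delta>0$, choose the entries of $\Delta$ so densely that $\max_{[0,\delta]}|P|\le2\max_{\operatorname{spec}\Delta}|P|$ for all $P$ of degree at most $k$.

*Case $\sqrt\kappa\,\ell>p$.* Then $\kappa\ge2$ and $\mathcal K\le3\sqrt\kappa\,\ell$. Take $S=I$. By (3.11), some residual supported in the block $\Delta$ has relative size at least $\frac12e^{-2k/\sqrt\delta}$ after $k$ steps. This exceeds $\varepsilon$ if $c$ and $\varepsilon_0$ are small.

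*Case $\sqrt\kappa\,\ell\le p$.* Now $p\ge\ell$ is large, and
$$\mathcal K\le3\max\{\sqrt{p\ell},(\kappa p\ell^2)^{1/3}\}\le3p.\tag{3.12}$$
By appending at most seven decoupled variables and constraints, we may assume that $8$ divides $p$. Choosing $c$ small, and then $\varepsilon_0$ small, ensures that $\sqrt p\le k\le p/(2C_1)$.

Take $V$ from Lemma 3.7, and put
$$U=U_0(I-\Phi/t),\qquad S=(I+U)(I-U)^{-1},$$
where $\Phi\succ0$ commutes with $U_0$. For large $t$ we have $S\succ0$. Each $Z_J$ lies in $V$ or in $V^\perp$. We can therefore choose $\Phi$ so that, for every $J$, its compression to $Z_J$ has distinct eigenvalues $\phi_1,\dots,\phi_j$. Let $z_1,\dots,z_j$ be the corresponding orthonormal eigenvectors.

Let $t\to\infty$. By first-order perturbation theory, $\Sigma U$ has simple eigenvalues $-1+\phi_i/t+O(t^{-2})$, whose unit left eigenvectors tend to the $z_i$. By (3.10), $T_J$ has eigenvalues $\theta_i\sim2t/\phi_i$. The complementary spectral projector tends to the orthogonal projector on $Z_J^\perp$, and the corresponding part of $T_J$ tends to $T_J^0$. We consider two kinds of sets $J$.

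*Sets with $j\ge k$.* Take $r_0=(z+z')/\sqrt2$, where $z=j^{-1/2}\sum z_i$ and $z'\in Z_J^\perp$ is a unit vector. Let $P_t$ be the $k$th GMRES polynomial, with $P_t(-1)=1$. Since $\|P_t(T_J)r_0\|\le1$, the values $P_t(\theta_i)$ are bounded.

The polynomial $x\mapsto P_t(tx)$ is thus bounded at the $k+1$ points $-1/t,\theta_1/t,\dots,\theta_k/t$, which have distinct limits. Its coefficients are therefore bounded, so $P_t\to1$ uniformly on bounded sets. Applying the complementary projector gives $\liminf\|r_k\|_*\ge1/\sqrt2$.

*Sets with $j<k$.* Let $P$ attain the min-max value $\mu$ on the spectrum of the normal matrix $\Delta\oplus T_J^0$, subject to $\deg P\le k$ and $P(-1)=1$. Put $R=8p/k$ and $s=\max\{1,\lfloor\sqrt{\delta/R}\rfloor\}$. We claim that
$$\mu\ge\tfrac14e^{-C_1k^2/(ps)}.\tag{3.13}$$
This is trivial if $\mu>\frac12$, and it follows from Lemma 3.7 if $s=1$.

Otherwise (3.11) gives $|P^s|\le e^{4k}$ on the circle $|z|=4R$. The Taylor polynomial of $P^s$ of degree $4k$ then differs from $P^s$ by at most $e^{4k}4^{-4k}\le e^{-k}$ on the disc $|z|\le R$. Multiply it by $1+z^2/\sigma^2$ for each pair of eigenvalues $\pm\mathrm i\sigma$ of $T_J^0$ with $\sigma>R$. These factors have modulus at most one on $[-\mathrm iR,\mathrm iR]$, and they exceed one at $z=-1$.

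By the second statement of Lemma 3.7, the product has degree at most $16k$. It is at least $\frac12$ at $z=-1$, and has modulus at most $\mu^s+e^{-k}$ on the spectrum of $T_J^0$. The first statement gives
$$\mu^s+e^{-k}\ge\tfrac12e^{-C_1k^2/p}.$$
Since $3\le k\le p/(2C_1)$, we have $e^{-k}\le\frac14e^{-C_1k^2/p}$, and (3.13) follows.

Now take a worst-case vector for $\Delta\oplus T_J^0$, and project it on the corresponding invariant subspace of $T$. Because $\mu>0$, its first $k+1$ Krylov vectors are independent in the limit. The relative GMRES residual is therefore continuous there, and tends to $\mu$.

There are finitely many sets $J$, and $s\ge\max\{1,\frac18\sqrt{\kappa k/p}\}$. Hence, for one sufficiently large $t$, every $J$ admits an $r_0$ with
$$\frac{\|r_k\|_*}{\|r_0\|_*}\ge\frac15\exp\Big(-8C_1\min\Big\{\frac{k^2}p,\ \frac{k^{3/2}}{\sqrt{\kappa p}}\Big\}\Big).$$
By (3.12), the minimum is $O(c^{3/2}\ell)$. For small $c$ and $\varepsilon_0$, the right side is at least $\frac15e^{-\ell/2}>\varepsilon$. □

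In the examples (3.9), the weight in (2.1) commutes with the preconditioned matrix. Theorem 3.6 therefore also holds for GMRES in the Euclidean norm. The argument for $j\ge k$ is valid for every $k\le p/2$. It shows that keeping all the constraints can leave the relative residual above $\frac12$ for $p/2$ steps.

## 4 Conclusion and further research

Under **A1**–**A3**, a constraint preconditioner with a zero (2,2) block need not wait for $C$ to become small. With suitably chosen constraints it reaches a given tolerance in $O(\mathcal K)$ steps, whatever the entries of $B$ and $C$. The same factorization retains this guarantee while $A$ stays between $G$ and $\kappa G$, the kept entries of $C$ decrease, and the dropped entries increase. In the range covered by Theorem 3.6, the order $\mathcal K$ cannot be improved by any choice of constraints.

These are results about iteration counts. The constants are large, we have made no numerical tests, and the selection procedure uses dense matrices of order $p$. A sparse procedure with the same guarantee would be needed in practice. The lower bound treats $G$ as given, and it remains open whether rescaling $G$ can reduce the middle term of (1.3).
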